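\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem*{theorem*}{Theorem}

\newcommand{\PropOne}{\ensuremath{\mathrm{Prop1}}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pmax}{p_{\max}}

\title{Online Chore Division under Eligibility Constraints:\\ A Short Proof via a Greedy Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider indivisible chores that arrive online and must be divided among $m$ agents. Each chore has a set of eligible agents and an arbitrary size, which is the same for all of them. Biburger, Megow, and Shahkarami proved that the best factor within which a deterministic algorithm can approximate eligibility-aware proportionality up to one item (\PropOne) is $\Theta(\sqrt m)$. Their upper bound of $8\sqrt m$ combines three assignment rules and is analyzed with a separate potential function for each job.

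We give a short, self-contained proof of this theorem. One greedy rule already achieves the factor $8\sqrt m$: scale the shares by this factor, and give each chore to the eligible agent who would have the most slack after taking it. The analysis bounds a single quantity from above and from below, namely the total size of the chores that left their recipient with little slack. We also include their matching lower bound, which needs only unit sizes.
\end{abstract}

\section{Introduction}

When work is shared among several parties, a task can often be done by only some of them, and it may have to be handed out before later tasks are known. This is the online \emph{restricted-assignment} model. There are $m$ agents, or machines. Each chore, or job, $j$ arrives with a size $p_j$ and a set $\M(j)$ of $k_j$ eligible machines, and it must be placed on one of them at once and for good.

Biburger, Megow, and Shahkarami~\cite{BMS26} measure fairness in this model against the share
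\[
  \PS_i=\sum_{j\,:\,i\in\M(j)}\frac{p_j}{k_j},
\]
which holds all machines eligible for a job equally responsible for it. An allocation is $\alpha$-\PropOne{} if every machine $i$ has load at most $\alpha\,\PS_i$ once its largest job is set aside. Their main result is that the best $\alpha$ achievable by a deterministic online algorithm is of order $\sqrt m$.

The difficult part is the upper bound for arbitrary sizes. A machine may set aside only one job in total, so one cannot simply run a unit-size algorithm on each size class. The Fit/Shadow algorithm of~\cite{BMS26} overcomes this with a potential argument of several pages, which is the only earlier proof we know of. We replace it with a greedy rule and two short counting lemmas.

\subsection{Our Results}

We reprove the main theorem of~\cite{BMS26} with the same constants. As in that paper, valuations are identical: a job has the same size on all of its eligible machines.

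\begin{theorem*}[informal; see Section~\ref{sec:chores}]
For chores with arbitrary sizes and eligibility sets, a deterministic online greedy rule maintains $8\sqrt m$-\PropOne. Every deterministic online algorithm needs a factor of at least $\lfloor\sqrt m\rfloor/2$, even if all sizes are $1$ and the final shares are announced in advance.
\end{theorem*}

Our contribution is the proof of the upper bound, including the fact that this greedy rule suffices. The lower-bound construction is that of~\cite{BMS26}. Section~\ref{sec:unequal} notes that our proof also allows unequal splits of the jobs and a slightly smaller factor. We do not revisit the other results of~\cite{BMS26}, such as those on goods and envy or the sharper factor $\sqrt m+1$ for unit sizes.

\subsection{Overview of techniques}

The \emph{slack} of a machine is the margin by which it satisfies $\alpha$-\PropOne. An arriving job first credits every eligible machine with its scaled share and then charges the machine that receives it. The algorithm picks the machine whose slack after the charge would be largest, and we call this slack the \emph{level} of the job. Let $W(T)$ be the total size of the jobs of level at most $T$.

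We show by induction that, for every job, at least half of the eligible machines could pay their charge twice. The induction step compares two estimates.
\begin{itemize}
\item \emph{Little work has low level.} A job $j$ of level at most $T$ gives credit at least $\alpha p_j/2$ to machines whose slack stays at most $2T$. There is only $2mT$ room below this threshold, and the charges free up little more. Hence $W(T)=O(mT/\alpha)$.
\item \emph{A machine that cannot pay twice holds work of low level.} If it cannot pay twice for a job of size $p$ with $k$ eligible machines, then it contributes more than $\alpha p/(2k)$ to $W(2p)$.
\end{itemize}
So only an $O(m/\alpha^2)$ fraction of the eligible machines cannot pay twice, and the induction closes at $\alpha=8\sqrt m$.

Several ideas here come from~\cite{BMS26}: the slack itself, a safety margin of two, an invariant about half of the eligible machines, doubling thresholds, and paying for the receiver's loss with the credits of the other machines. That proof also needs separate rules for jobs with $k_j\le\alpha$, jobs that fit, and jobs that shadow. Its potential is tuned to the size and eligibility count of a later job, and it has a penalty term that switches on when a machine receives a large job. Most of the work goes into checking, case by case, that this potential never increases.

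The main new step is the second estimate (Lemma~\ref{lem:unsafe}). It covers both a machine blocked by one large job and a machine drained by many small ones, so no penalty term is needed. The first estimate (Lemma~\ref{lem:volume}) then does not depend on the arriving job and follows from a sum of truncated slacks.

\subsection{Related Work}

\paragraph{Fair division of indivisible items.}
Offline, exact \PropOne{} is achievable in our model by the rounding of Lenstra, Shmoys, and Tardos~\cite{LST90}. See~\cite{BMS26}, which also describes independent offline work of Sun, Wang, and Li on the same share. Online, some restriction on the valuations is necessary: for general additive costs, Neoh and Teh~\cite[Appendix~B]{NT26} rule out every factor below $m$, even without eligibility constraints.

Two greedy rules appear in~\cite{BMS26}. The first maximizes $\alpha\,\PS_i$ minus the load and is used there only for unit sizes. The second is our rule with $\alpha=1$, which is shown to lose a factor $\Omega(m)$~\cite[Appendix~B.1]{BMS26}. Our result says that scaling the shares is enough to repair this second rule, for all job sizes.

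\paragraph{Restricted assignment in scheduling.}
For unit sizes, $\PS_i$ is the fair share in the carpool problem of Fagin and Williams~\cite{FW83}, who also proposed choosing greedily by the difference between share and load. That work and its sequel by Ajtai et al.~\cite{AAN+98} bound the additive deviation from the share. Comparing the amounts of work placed at successive thresholds is a classical way to analyze greedy load balancing; Azar, Naor, and Rom~\cite{ANR95} use it to obtain a competitive ratio of $O(\log m)$ for the makespan. Lemma~\ref{lem:volume} is in this spirit. Our proofs do not rely on any cited result.

\section{Preliminaries}

Let $\M$ be a set of $m\ge1$ machines. A finite sequence of jobs arrives online. Job $j$ reveals its size $p_j>0$ and a nonempty set $\M(j)\subseteq\M$ with $k_j\coloneqq|\M(j)|$, and it is irrevocably assigned to a machine in $\M(j)$. At any time, $L_i$ denotes the total size of the jobs on machine $i$, and $\pmax(i)$ the size of the largest one, with $\pmax(i)=0$ for an empty machine.

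\paragraph{Approximate proportionality.}
The share $\PS_i$ is the sum of $p_j/k_j$ over the jobs $j$ seen so far with $i\in\M(j)$. For $\alpha\ge1$, the allocation is \emph{$\alpha$-\PropOne} if $L_i-\pmax(i)\le\alpha\,\PS_i$ for all $i\in\M$.

\paragraph{Slack.}
The \emph{slack} of machine $i$, called its $\alpha$-\PropOne-slack in~\cite{BMS26}, is
\[
  s(i)\coloneqq\alpha\,\PS_i-L_i+\pmax(i).
\]
All slacks start at zero, and the allocation is $\alpha$-\PropOne{} exactly when none is negative. We view the processing of a job $j$ as two consecutive steps.
\begin{enumerate}
\item \textbf{Credit.} The shares are updated, so the slack of each $i\in\M(j)$ rises by
\[
  g_j\coloneqq\alpha p_j/k_j .
\]
We write $\widehat s_j(i)$ for the slack of $i$ after this step.
\item \textbf{Charge.} The job is assigned. If machine $i$ receives it, then $L_i$ rises by $p_j$ and $\pmax(i)$ becomes $\max\{p_j,\pmax(i)\}$. Hence the slack of $i$ falls by
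\[
  c_j(i)\coloneqq\min\{p_j,\pmax(i)\},
\]
where $\pmax(i)$ is taken before the assignment. Note that $0\le c_j(i)\le p_j$.
\end{enumerate}

\section{Online Proportionality for Chores}
\label{sec:chores}

We first prove the upper bound, directly for arbitrary sizes, and then the lower bound. Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the optimal deterministic factor is $\Theta(\sqrt m)$.

\subsection{General Processing Times}

\paragraph{Greedy remaining-slack algorithm.}
Assign each job $j$ to a machine $i\in\M(j)$ that maximizes $\widehat s_j(i)-c_j(i)$. Ties may be broken in any way.

\begin{theorem}\label{thm:upper}
Let $\alpha=8\sqrt m$. For arbitrary job sizes and eligibility sets, the allocation of the greedy remaining-slack algorithm is $\alpha$-\PropOne{} after every job.
\end{theorem}

The \emph{level} of job $j$ is the slack of its receiver right after the charge, that is,
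\[
  \ell_j\coloneqq\max_{i\in\M(j)}\bigl(\widehat s_j(i)-c_j(i)\bigr).
\]
For $T>0$, let $W(T)$ be the total size of the jobs assigned so far that have level at most $T$. Our goal is to show that no level is negative. We prove the stronger statement that every job is easy in the following sense.

\begin{definition}
A machine $i\in\M(j)$ is \emph{safe} for job $j$ if $\widehat s_j(i)\ge2c_j(i)$, and \emph{unsafe} for $j$ otherwise. Job $j$ is \emph{easy} if at least $k_j/2$ machines are safe for it.
\end{definition}

The greedy choice enters the analysis only through the following inequalities:
\begin{equation}\label{eq:safe}
  0\;\le\;\widehat s_j(i)\;\le\;2\bigl(\widehat s_j(i)-c_j(i)\bigr)\;\le\;2\ell_j
  \qquad\text{whenever $i$ is safe for $j$.}
\end{equation}

\begin{lemma}\label{lem:volume}
If all jobs assigned so far are easy, then $W(T)\le\sqrt m\cdot T$ for every $T>0$.
\end{lemma}

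\begin{proof}
Fix $T>0$ and follow the sum $F\coloneqq\sum_{i\in\M}\min\{s(i),2T\}$ through the run. It starts at $0$ and never exceeds $2mT$.

No credit step decreases $F$. If $\ell_j\le T$, then by~\eqref{eq:safe} every machine that is safe for $j$ has slack at most $2T$ after its credit, so this credit counts fully in $F$. As $j$ is easy, its credit step raises $F$ by at least $(k_j/2)\,g_j=\alpha p_j/2$.

The charge step of a job $j$ lowers $F$ by at most $p_j$. If $\ell_j>2T$, it does not change $F$, because the receiver's slack stays above $2T$. Summing over all steps gives
\begin{equation}\label{eq:doubling}
  \frac{\alpha}{2}\,W(T)-W(2T)\;\le\;2mT .
\end{equation}
If the claimed bound holds at $2T$, then~\eqref{eq:doubling} yields $4\sqrt m\cdot W(T)\le 2mT+2\sqrt m\cdot T\le4mT$, so it holds at $T$. It holds at all sufficiently large thresholds, since $W$ is at most the total size of the jobs so far. By repeated halving, it holds for every $T>0$.
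\end{proof}

\begin{lemma}\label{lem:unsafe}
Suppose that all slacks are nonnegative when job $j$ arrives, and let $i$ be unsafe for $j$. Then the earlier jobs on $i$ of level at most $2p_j$ have total size more than $g_j/2$.
\end{lemma}

\begin{proof}
Take $s(i)$ and $\pmax(i)$ just before $j$ arrives. Being unsafe means $s(i)+g_j<2\min\{p_j,\pmax(i)\}$. Together with $s(i)\ge0$, this gives
\[
  \pmax(i)>g_j/2\qquad\text{and}\qquad s(i)<2p_j-g_j .
\]
If every job on $i$ has level at most $2p_j$, the first inequality proves the lemma. Otherwise, consider the last job on $i$ whose level exceeds $2p_j$. By the second inequality, the slack of $i$ has fallen by more than $g_j$ since that job was assigned. The slack falls only when $i$ receives a job, and then by at most the size of that job. So the jobs that $i$ received afterwards have total size more than $g_j$, and all of them have level at most $2p_j$.
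\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show by induction that all jobs so far are easy and all slacks are nonnegative. This is true before the first job. Suppose it is true when job $j$ arrives, and let $u$ be the number of machines that are unsafe for $j$. Different machines hold different jobs, so Lemmas~\ref{lem:unsafe} and~\ref{lem:volume}, with $W$ taken over the jobs before $j$, give
\[
  u\cdot\frac{g_j}{2}\;\le\;W(2p_j)\;\le\;2\sqrt m\cdot p_j\;=\;\frac{k_j}{2}\cdot\frac{g_j}{2}.
\]
Thus $u\le k_j/2$, and $j$ is easy. In particular, some machine is safe for $j$, so $\ell_j\ge0$ by~\eqref{eq:safe}. The receiver of $j$ ends with slack $\ell_j$, and no other slack decreases. This completes the induction.
\end{proof}

\subsection{Lower Bound for Unit Processing Times}

The following instance is the one from~\cite[Theorem~7]{BMS26}, arranged so that no case distinction is needed.

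\begin{theorem}\label{thm:lower}
If a deterministic online algorithm guarantees $\alpha$-\PropOne{} on $m$ machines, then $\alpha\ge\lfloor\sqrt m\rfloor/2$. This remains true if all jobs have size $1$ and the algorithm is given the final shares in advance.
\end{theorem}

\begin{proof}
Let $r=\lfloor\sqrt m\rfloor$ and select $r^2$ machines; the others are never eligible. Release $r$ unit jobs, each eligible for all selected machines. At most $r$ machines receive them, so we can partition the selected machines into $r$ groups of size $r$ such that one group $S$ contains all receivers. Now release one unit job for each group, eligible for exactly that group.

Whatever the algorithm does, each selected machine ends with share $r/r^2+1/r=2/r$ and each other machine with share $0$. These values can therefore be announced at the start. The $r$ machines in $S$ hold $r+1$ jobs, so some $i\in S$ holds at least two. For this machine, $1\le L_i-\pmax(i)\le2\alpha/r$.
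\end{proof}

\subsection{Unequal Splits}
\label{sec:unequal}

The proof of Theorem~\ref{thm:upper} does not need the credits of a job to be equal, and it has some room in the constant. We record both facts; neither is needed for the main theorem.

\begin{observation}\label{obs:unequal}
Suppose that each job $j$ arrives with numbers $x_{ij}\ge0$, $i\in\M(j)$, that sum to $1$, and redefine $\PS_i\coloneqq\sum_{j:\,i\in\M(j)}x_{ij}p_j$. Then the greedy remaining-slack algorithm with $\alpha=2+\sqrt{32m+4}$ maintains $\alpha$-\PropOne.
\end{observation}

\begin{proof}
Machine $i$ now receives credit $\alpha x_{ij}p_j$ from job $j$. Call $j$ easy if the $x_{ij}$ of its safe machines sum to at least $1/2$. These machines then receive total credit at least $\alpha p_j/2$, so~\eqref{eq:safe} and~\eqref{eq:doubling} hold as before. Since $\alpha^2=32m+4\alpha$, the bound $W(2T)\le\alpha T/4$ implies
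\[
  \frac{\alpha}{2}\,W(T)\le2mT+\frac{\alpha T}{4}=\frac{\alpha^2T}{16}.
\]
Repeated halving therefore gives Lemma~\ref{lem:volume} in the form $W(T)\le\alpha T/8$. Lemma~\ref{lem:unsafe} concerns a single machine $i$ and holds with $\alpha x_{ij}p_j$ in place of $g_j$. The induction step becomes
\[
  \sum_{i\text{ unsafe for }j}\frac{\alpha x_{ij}p_j}{2}\;\le\;W(2p_j)\;\le\;\frac{\alpha p_j}{4}.
\]
Hence $j$ is easy, and $\ell_j\ge0$ by~\eqref{eq:safe}.
\end{proof}

\section{Conclusion}

For online chores with identical valuations and eligibility constraints, the optimal deterministic order $\sqrt m$ for \PropOne{} is attained by greedily maximizing the slack in the $\alpha$-\PropOne{} inequality itself. The leading constant remains open. By Theorem~\ref{thm:lower} and Observation~\ref{obs:unequal}, the optimal factor lies between $(1/2-o(1))\sqrt m$ and $(4\sqrt2+o(1))\sqrt m$. We also do not know whether arbitrary sizes force a larger constant than unit sizes.

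\end{document}
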